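# A SHORT CONVERGENCE PROOF FOR A CORRECTED SELF-ADAPTIVE INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

*We revisit the weak convergence theorem of Dong, Li and Yin for monotone Lipschitz variational inequalities. As printed, the theorem is false: its proof assumes that the half-spaces of the algorithm contain the solutions, and a plane rotation gives divergent iterates. We prove it on its whole parameter range, either with this inclusion as a hypothesis or, with no added hypothesis, after a safeguard is put into the algorithm. The proof rests on one nonincreasing sum of two squared norms, and the inertial parameters need not be monotone.*

**Keywords:** Variational inequality, Subgradient extragradient algorithm, Inertia, Lyapunov function, Weak convergence.

**MSC2020:** 47J20, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\to H$. We write $SOL(C,f)$ for the solution set of the problem

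$$\text{find } u\in C \text{ with } \langle f(u),x-u\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Korpelevich's extragradient method [12] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [9] showed that the second projection can be taken onto a half-space:

$$\begin{cases} y^k=P_C(w^k-\tau_kf(w^k)),\\ T_k=\{z:\langle w^k-\tau_kf(w^k)-y^k,z-y^k\rangle\le0\},\\ x^{k+1}=P_{T_k}(w^k-\lambda_k\tau_kf(y^k)),\end{cases} \tag{2}$$

with $w^k=x^k$ and $\lambda_k=1$. Dong, Jiang and Gibali [10] took $\lambda_k=\gamma\beta_k$ instead, where $\gamma\in(0,2)$ and

$$d^k=w^k-y^k-\tau_k\big(f(w^k)-f(y^k)\big),\qquad \beta_k=\frac{\langle w^k-y^k,d^k\rangle}{\|d^k\|^2}. \tag{3}$$

Thong and Hieu [16] kept $\lambda_k=1$ and used the inertial point $w^k=x^k+\alpha_k(x^k-x^{k-1})$.

Dong, Li and Yin [11] combined these two changes, with $\tau_k$ found by a line search with parameter $\mu\in(0,1)$. They also replaced the half-space by

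$$T_k=\{z:\langle w^k-\lambda_k\tau_kf(w^k)-y^k,z-y^k\rangle\le0\}. \tag{4}$$

Their Theorem 3.1 asserts weak convergence to a solution when (1) is solvable, $f$ is monotone and Lipschitz, $\{\alpha_k\}$ is nondecreasing with $\alpha_1=0$, and, for some $\delta>0$,

$$0\le\alpha_k\le\alpha<\sqrt5-2,\qquad 0<\gamma\le\frac{(1-\mu)^2(1-4\alpha-\alpha^2-2\delta)}{\mu(1-\alpha)^2}. \tag{5}$$

**That statement is false as printed.** The first inequality in [11, (18)] requires $SOL(C,f)\subset T_k$. This is automatic for the half-space in (2), but not for (4). In Example 4.1 every stated hypothesis holds and $\|x^k\|\to\infty$.

Our aim is a short proof of the corrected theorem. Under the same assumptions on the problem, under (5), and without monotonicity of $\{\alpha_k\}$, one argument gives weak convergence for:

1. the unchanged algorithm of [11], provided $SOL(C,f)\subset T_k$ for all $k$;
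2. the algorithm with the half-space of (2), provided $\gamma\le1$ or $\mu\ge2-\sqrt3$;
3. a safeguarded algorithm, which takes the step of [11] whenever (4) contains $C$, with no further proviso.

The first item is the theorem of [11] with its tacit hypothesis made explicit. In the second, the constant $2-\sqrt3$ cannot be lowered (Example 4.2).

The simplification lies mainly in the treatment of inertia. The usual argument goes back to Alvarez and Attouch [1] and is used in [2, 11, 13]. The most economical version we know is that of Maulén, Fierro and Peypouquet [13, Lemma 2 and Theorem 4]. It has three stages. A function containing a negative multiple of $\|x^{k-1}-u\|^2$ is shown to decrease. A second argument bounds this function from below. A third, the Alvarez–Attouch summation lemma, shows that $\|x^k-u\|$ converges. We work instead with

$$\|z^k-u\|^2+\|z^k-x^k\|^2$$

for an extrapolated point $z^k$. This function is visibly nonnegative, bounds the iterates, and distinguishes weak cluster points, so the second and third stages disappear.

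Several ingredients are borrowed. The point $z^k$ is familiar from the analysis of FISTA [8]. Its weights are those of Attouch and Cabot [3, 4], who already allow non-monotone inertial parameters. Lemma 3.1 merges estimates of the kind found in [9], [10, Lemma 3.3] and [11, Lemma 3.2]. The end of the proof writes out the classical arguments of Minty [14] and Opial [15]; for a similar use of $z^k$ in FISTA, see [7]. What we contribute is the two-square function with its short descent computation, the common treatment of both half-spaces, and the correction.

Section 2 contains two elementary facts. Section 3 gives the algorithm and the proof, and Section 4 gives the counterexamples.

## 2. Preliminaries

We use the fact that bounded sequences in $H$ have weakly convergent subsequences, and the following characterization of the metric projection.

**Lemma 2.1** ([6, Chapter 3]). *If $K\subset H$ is nonempty, closed and convex, $x\in H$ and $y\in K$, then $y=P_Kx$ exactly when $\langle x-y,z-y\rangle\le0$ for every $z\in K$.*

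**Lemma 2.2.** *If $a,v\in H$, $0\le\rho<1$ and $\|v-a\|\le\rho\|a\|$, then*

$$(1-\rho)\|a\|\le\|v\|\le(1+\rho)\|a\|\qquad\text{and}\qquad\|v\|^2\le(1+\rho)\langle v,a\rangle .$$

*Proof.* The first claim is the triangle inequality. It gives $\langle v,a\rangle\le(1+\rho)\|a\|^2$. Squaring the hypothesis, we then get

$$\|v\|^2\le2\langle v,a\rangle-(1-\rho^2)\|a\|^2\le2\langle v,a\rangle-(1-\rho)\langle v,a\rangle.\qquad\square$$

## 3. The main results

The assumptions on the problem are those of [11]. They are in force throughout this section.

**Condition 3.1.** $SOL(C,f)\ne\emptyset$.

**Condition 3.2.** $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in H$.

**Condition 3.3.** For some $L>0$, $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in H$.

### 3.1. Algorithm

A parameter $\nu_k$ lets us treat both half-spaces together.

**Algorithm 3.1.**

*Initialization.* Choose $\mu,l\in(0,1)$, $\sigma,\gamma>0$, $\alpha\in[0,1)$, any sequence $\{\alpha_k\}\subset[0,\alpha]$, and $x^{-1},x^0\in H$. For $k=0,1,\dots$ perform two steps.

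*Step 1.* Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$. Take the largest $\tau_k\in\{\sigma,\sigma l,\sigma l^2,\dots\}$ for which $y^k=P_C(w^k-\tau_kf(w^k))$ satisfies

$$\tau_k\|f(w^k)-f(y^k)\|\le\mu\|w^k-y^k\|. \tag{6}$$

Stop if $y^k=w^k$.

*Step 2.* With $\beta_k$ from (3), put $\lambda_k=\gamma\beta_k$ and

$$T_k=\{z:\langle w^k-\nu_k\tau_kf(w^k)-y^k,z-y^k\rangle\le0\},\qquad x^{k+1}=P_{T_k}(w^k-\lambda_k\tau_kf(y^k)).$$

Here $\nu_k=\lambda_k$ in **version A**, which is the algorithm of [11], and $\nu_k=1$ in **version B**.

**Remark 3.1.** If the algorithm stops, then $w^k$ solves (1) by Lemma 2.1. We therefore consider only infinite runs, in which $w^k\neq y^k$ for all $k$.

**Remark 3.2.** Every trial stepsize not exceeding $\mu/L$ passes the test (6). Also, by (6), Lemma 2.2 applies to $v=d^k$, $a=w^k-y^k$ and $\rho=\mu$. Hence $d^k\ne0$ and

$$\tau_k\ge\min\Big\{\sigma,\frac{\mu l}{L}\Big\},\qquad 1-\mu\le\frac{\|d^k\|}{\|w^k-y^k\|}\le1+\mu,\qquad \frac1{1+\mu}\le\beta_k\le\frac1{1-\mu}. \tag{7}$$

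### 3.2. The convergence analysis

Set

$$\kappa=\frac{\alpha(1+\alpha)}{(1-\alpha)^2},\qquad r_k=\|x^{k+1}-w^k\|^2+\|w^k-y^k\|^2 .$$

We consider two hypotheses on iteration $k$.

**(A)** Version A is used, $SOL(C,f)\subset T_k$, and $1+\dfrac{\gamma\mu}{1-\mu}<2(1-\kappa)$.

**(B)** Version B is used, and $\gamma<2(1-\kappa)$.

**Lemma 3.1.** *If iteration $k$ satisfies (A) or (B), then for every $u\in SOL(C,f)$,*

$$\|x^{k+1}-u\|^2-\|w^k-u\|^2+\kappa\|x^{k+1}-w^k\|^2\le-\varepsilon r_k, \tag{8}$$

*where $\varepsilon>0$ depends only on $\alpha,\mu,\gamma$ and the version.*

*Proof.* Drop the index $k$ and write $x^+=x^{k+1}$. We have $u\in T$, by hypothesis in case (A) and by Lemma 2.1 in case (B). Therefore

$$\begin{aligned}\langle w-\lambda\tau f(y)-x^+,u-x^+\rangle&\le0,\\ \tfrac\lambda\nu\langle w-\nu\tau f(w)-y,x^+-y\rangle&\le0,\\ \lambda\tau\langle f(y),u-y\rangle&\le0.\end{aligned}$$

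The first line is Lemma 2.1, the second says that $x^+\in T$, and the third follows from $\langle f(y),u-y\rangle\le\langle f(u),u-y\rangle\le0$. Put

$$a=w-y,\qquad b=w-x^+,\qquad g=\tfrac\lambda\nu a-\lambda\tau\big(f(w)-f(y)\big).$$

The three lines add up to $\langle b,u-x^+\rangle+\langle g,a-b\rangle\le0$, that is,

$$\|x^+-u\|^2-\|w-u\|^2\le-\|b\|^2+2\langle g,b\rangle-2\langle g,a\rangle. \tag{9}$$

In both cases there are constants $0<c<2(1-\kappa)$ and $m>0$ with

$$\|g\|^2\le c\langle g,a\rangle,\qquad\|g\|\ge m\|a\|. \tag{10}$$

In case (A), (6) and (7) give $\|g-a\|\le\rho\|a\|$ with $\rho=\gamma\mu/(1-\mu)<1$, so Lemma 2.2 yields $c=1+\rho$ and $m=1-\rho$. In case (B), $g=\gamma\beta d$, so (3) and (7) yield $c=\gamma$ and $m=\gamma(1-\mu)/(1+\mu)$.

By (9) and (10), the left side of (8) is at most

$$-\Big[(1-\kappa)\|b\|^2-2\|b\|\|g\|+\frac2c\|g\|^2\Big].$$

The bracket is a positive definite quadratic form in $(\|b\|,\|g\|)$, because $0<c<2(1-\kappa)$. Since $\|g\|\ge m\|a\|$, we obtain (8). $\square$

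**Theorem 3.1.** *Let Conditions 3.1–3.3 hold, and let every iteration of Algorithm 3.1 satisfy (A) or (B). Then $\{x^k\}$ converges weakly to a point of $SOL(C,f)$.*

*Proof.* Let $s_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots$. Then $0\le s_k\le\alpha/(1-\alpha)$, and

$$s_k=\alpha_k(1+s_{k+1}),\qquad s_k(1+2s_k)\le\kappa. \tag{11}$$

For $u\in SOL(C,f)$ define

$$z^k=x^k+s_k(x^k-x^{k-1}),\qquad E_k(u)=\|z^k-u\|^2+\|z^k-x^k\|^2 .$$

*Descent.* Fix $k$ and write $s=s_{k+1}$, $t=1+s$, $p=x^{k+1}-x^k$ and $v=w^k-x^k$. Then $z^{k+1}=x^k+tp$, and $z^k=x^k+tv$ by (11). Expanding the squares gives

$$\begin{aligned}E_{k+1}(u)&=t\|x^{k+1}-u\|^2-s\|x^k-u\|^2+(1+2s)\,s\|p\|^2,\\ E_k(u)&=t\|w^k-u\|^2-s\|x^k-u\|^2+(1+2s)\,t\|v\|^2.\end{aligned}$$

Since $t-s=1$, we also have

$$s\|p\|^2-t\|v\|^2=st\|p-v\|^2-\|sp-tv\|^2\le st\|x^{k+1}-w^k\|^2 .$$

Subtracting, and using (11), (8) and $t\ge1$, we get

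$$E_{k+1}(u)-E_k(u)\le t\Big(\|x^{k+1}-u\|^2-\|w^k-u\|^2+\kappa\|x^{k+1}-w^k\|^2\Big)\le-\varepsilon r_k. \tag{12}$$

Thus $E_k(u)$ converges and $r_k\to0$. Moreover $\{x^k\}$ is bounded, since $\|x^k-u\|^2\le2E_k(u)$. From

$$\|x^{k+1}-x^k\|\le\alpha\|x^k-x^{k-1}\|+\sqrt{r_k},$$

the finite number $D=\limsup\|x^{k+1}-x^k\|$ satisfies $D\le\alpha D$, so $D=0$. Hence $w^k-x^k$, $y^k-x^k$ and $z^k-x^k$ all tend to $0$ in norm.

*Cluster points are solutions.* Let $\bar x$ be the weak limit of a subsequence of $\{x^k\}$. The corresponding $y^k\in C$ have the same weak limit, so $\bar x\in C$. For $x\in C$, Lemma 2.1 applied to $y^k$, together with monotonicity, gives

$$\tau_k^{-1}\langle d^k,x-y^k\rangle\le\langle f(y^k),x-y^k\rangle\le\langle f(x),x-y^k\rangle .$$

The left side tends to $0$ by (7), so $\langle f(x),x-\bar x\rangle\ge0$. Replace $x$ by $\bar x+\theta(x-\bar x)$ with $0<\theta\le1$, divide by $\theta$, and let $\theta\to0$. This shows that $\bar x\in SOL(C,f)$.

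*There is only one cluster point.* Let $u,u'$ be weak limits of subsequences of $\{x^k\}$. Both are solutions, so

$$2\langle z^k,u'-u\rangle=E_k(u)-E_k(u')+\|u'\|^2-\|u\|^2$$

converges. Passing to the two subsequences gives $\langle u,u'-u\rangle=\langle u',u'-u\rangle$, whence $u=u'$. The bounded sequence $\{x^k\}$ therefore converges weakly to this solution. $\square$

We now specialize to the parameters of [11].

**Corollary 3.1.** *Let Conditions 3.1–3.3 and (5) hold. Then $\{x^k\}$ converges weakly to a solution of (1) in each of the following cases.*

*(i) Version A is used, and $SOL(C,f)\subset T_k$ for all $k$.*

*(ii) Version B is used, and $\gamma\le1$ or $\mu\ge2-\sqrt3$.*

*(iii) Each iteration uses version A if the set (4) contains $C$, and otherwise uses version B with $\min\{\gamma,1\}$ in place of $\gamma$.*

*Proof.* Since $1-4\alpha-\alpha^2=(1-\alpha)^2(1-2\kappa)$, condition (5) implies

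$$0<\frac{\gamma\mu}{1-\mu}<\frac{\gamma\mu}{(1-\mu)^2}<1-2\kappa .$$

This gives (A) in case (i). It also gives $1<2(1-\kappa)$, hence (B) when $\gamma\le1$. If $\mu\ge2-\sqrt3$, then $(1-\mu)^2\le2\mu$, so $\gamma<2(1-2\kappa)$ and (B) holds again.

In case (iii), every iteration satisfies (8) with the smaller of the two constants supplied by Lemma 3.1. The proof of Theorem 3.1 uses the update $x^{k+1}$ only through (8), so it applies unchanged. $\square$

**Remark 3.3.** By Lemma 2.1, the set (4) contains $C$ exactly when $y^k=P_C(w^k-\lambda_k\tau_kf(w^k))$. The test in (iii) thus costs at most one more projection onto $C$. Version B needs no test. The numbers $s_k$ occur only in the proof and are never computed.

## 4. Illustrations

Both examples use the standard rotation example for projection methods (see, e.g., [10, Section 1]). Let $H=C=\mathbb R^2$, identified with $\mathbb C$, and let $f(x)=ix$. Conditions 3.1–3.3 hold with $L=1$ and $SOL(C,f)=\{0\}$.

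For $w^k\ne0$ the test (6) reads $\tau_k\le\mu$, so $\tau_k=\tau$ does not depend on $k$. Direct calculation gives

$$y^k=(1-i\tau)w^k,\qquad d^k=(1-i\tau)\,i\tau w^k,\qquad\lambda_k=\lambda:=\frac{\gamma}{1+\tau^2},$$

$$w^k-\lambda\tau f(y^k)=(1-\lambda\tau^2-i\lambda\tau)w^k. \tag{13}$$

Start from $x^{-1}=x^0\ne0$. In each example we shall find $x^{k+1}=Rw^k$ with a constant $R$ satisfying $|R|\ge1$. Induction then gives

$$\|w^k\|\ge(1+\alpha_k)\|x^k\|-\alpha_k\|x^{k-1}\|\ge\|x^k\|,\qquad\|x^k\|\ge|R|^k\|x^0\|, \tag{14}$$

whatever the inertial parameters are. In particular, the algorithm never stops.

**Example 4.1** (the printed theorem fails). Use version A with any $\gamma\le1/2$, so that $\lambda<1/2$. The normal vector in (4) is $(1-\lambda)\tau\,iw^k$, and therefore

$$T_k=\{\zeta w^k:\zeta\in\mathbb C,\ \operatorname{Im}\zeta\le-\tau\}.$$

This half-plane misses the solution $0$. Projecting (13) onto it gives

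$$R=1-\lambda\tau^2-i\tau,\qquad|R|^2=1+(1-2\lambda)\tau^2+\lambda^2\tau^4>1 .$$

By (14), $\|x^k\|\to\infty$. For instance, $\alpha_k=\alpha=0$, $\mu=\sigma=l=1/2$ and $\gamma=\delta=1/4$ satisfy every hypothesis of [11, Theorem 3.1], and they give

$$x^{k+1}=\Big(\frac{19}{20}-\frac i2\Big)x^k,\qquad\|x^{k+1}\|^2=\frac{461}{400}\|x^k\|^2 .$$

So the inclusion in Corollary 3.1(i) cannot be omitted.

**Example 4.2** (changing the half-space alone is not enough). In version B, or with any other choice of $T_k\supset C$, we have $T_k=H$. By (13),

$$R=1-\lambda\tau^2-i\lambda\tau,\qquad|R|^2=1+\lambda\tau^2(\gamma-2).$$

For $\gamma\ge2$, (14) shows that the iterates do not converge to the solution. If $\mu<2-\sqrt3$, then $(1-\mu)^2/\mu>2$, so (5) admits $\gamma=2$ when $\alpha=0$ and $\delta$ is small. Hence the constant $2-\sqrt3$ in Corollary 3.1(ii) cannot be lowered.

The example also shows that the bound $\gamma<2(1-\kappa)$ in (B) is sharp for $\alpha=0$. We do not claim that it is sharp for $\alpha>0$. For background on the range $\gamma\in(0,2)$ in projection and contraction methods, see [5].

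## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9**(2001), 3–11.

[2] M. Marques Alves and R.T. Marcavillaca, *On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects*, arXiv:1812.02138.

[3] H. Attouch and A. Cabot, *Convergence rates of inertial forward-backward algorithms*, SIAM J. Optim., **28**(2018), 849–874.

[4] H. Attouch and A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184**(2020), 243–287.

[5] X. Cai, G. Gu and B. He, *On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators*, Comput. Optim. Appl., **57**(2014), 339–363.

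[6] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[7] H.H. Bauschke and W.M. Moursi, *Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone*, arXiv:2601.15398.

[8] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2**(2009), 183–202.

[9] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318–335.

[10] Q.L. Dong, D. Jiang and A. Gibali, *A modified subgradient extragradient method for solving the variational inequality problem*, Numer. Algor., **79**(2018), 927–940; arXiv:1801.00561.

[11] Q.L. Dong, X.H. Li and T.C. Yin, *A self-adaptive subgradient extragradient algorithm with inertial effects for variational inequalities*.

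[12] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody, **12**(1976), 747–756.

[13] J.J. Maulén, I. Fierro and J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791.

[14] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341–346.

[15] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591–597.

[16] D.V. Thong and D.V. Hieu, *Modified subgradient extragradient method for variational inequality problems*, Numer. Algor., **79**(2018), 597–610.
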